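\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite-Time Turnpikes without Singular Weights:\\ Stabilization by Norm Costs on State and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal control problems in Hilbert spaces with the time-independent running cost $\frac12\|u\|^2+\beta\|u\|+\gamma\|x\|$ and no terminal condition. For conservative linear systems with a bounded control operator and any $\beta,\gamma>0$, we show that the finite-time turnpike property is equivalent to exact controllability. Every reversible exactly controllable system with a bounded control operator has this property in a suitable equivalent Hilbert norm, provided that $\gamma/\beta$ exceeds a number that is independent of the initial state. For boundary control we prove corresponding results for sampled and piecewise max-norm tracking terms. We also treat semilinear perturbations of conservative systems, including the defocusing cubic wave equation under the geometric control condition with arbitrary initial data of finite energy.
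\end{abstract}

\section{Introduction}

Over long time horizons, optimal trajectories often stay close to an optimal steady state. For partial differential equations this turnpike phenomenon is analyzed for example in \cite{PZ} and \cite{TZZ}; a survey is given in \cite{TZ}. One speaks of a \emph{finite-time} turnpike if the steady state is attained exactly, at a time that does not depend on the horizon.

Gugat, Schuster and Zuazua \cite{GSZ} showed that non-smooth tracking terms can have this effect. For scalar ordinary differential equations they use the running cost
\begin{equation}\label{cost}
\tfrac12\|u\|^2+\beta\|u\|+\gamma\|x\|
\end{equation}
with $\beta=1$. For exactly controllable systems in Hilbert spaces, they build the arrival time $t_0$ into the tracking term. Their Theorem~2 uses $\gamma\max_{[t_0,T]}\|x\|$, with $\gamma$ large depending on the initial state. Their Theorem~4 uses $\gamma\int_{t_0}^T\|x(t)\|/(t-t_0)\,dt$, which is infinite unless $x(t_0)=0$.

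In this paper we show that the cost (\ref{cost}) itself produces a finite-time turnpike in infinite dimensions. We prove the following for exactly controllable systems.
\begin{itemize}
\item If the system is conservative and the control operator is bounded, then (\ref{cost}) yields a finite-time turnpike for \emph{all} $\beta,\gamma>0$ and all initial states. For general reversible systems with a bounded control operator this holds in an equivalent Hilbert norm, if $\gamma/\beta$ exceeds a constant of the system (Theorem~\ref{main}). In this class exact controllability is also necessary. In the conservative case the arrival time has the exact order $\|x_0\|^{1/2}$ for large initial states $x_0$.
\item If the control operator is bounded, $\beta>0$, and the free dynamics is a group with $\|S(-t)\|\le e^{\omega t}$ for $t\ge0$, then the weight $1/(t-t_0)$ can be replaced by $1$. The state arrives by the time $t_0+O(1/\gamma)$, and this order is sharp (Theorem~\ref{delay}).
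\item For unbounded admissible control operators, sampled and piecewise max-norm tracking terms yield a finite-time turnpike for every $\gamma>0$. This holds in the given norm for conservative systems and in an equivalent norm in general (Theorem~\ref{boundary}).
\item The conservative result extends to semilinear systems with a smooth nonlinearity vanishing to second order at $0$, for all initial states whose optimal cost is bounded independently of the horizon (Theorem~\ref{semi}).
\end{itemize}
The theorems of \cite{GSZ} need no condition on the norm, no term $\beta\|u\|$ and no boundedness of the control operator. Examples~\ref{exnorm}, \ref{extransport} and \ref{exstring} show that for the cost (\ref{cost}) none of these three conditions can simply be omitted.

After \cite{GSZ}, finite-time turnpikes for the vibrating string were obtained in \cite{G22} with a time-dependent weight, and in \cite{GS24} with an $L^1$ control cost and a differentiable tracking term. Weng, Chitour and Mason \cite{WCM} prove finite-time arrival in finite dimensions for chains of integrators, with differentiable state costs that are homogeneous under weighted dilations. It is also known that an $L^1$ control cost can switch off the optimal \emph{control} after finite time, see \cite{KKR,CK,EG,AK}; the state need not vanish then. We know of no earlier result on exact arrival for (\ref{cost}) that covers a general class of exactly controllable infinite-dimensional systems.

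Two of our tools are borrowed. Bounding the multiplier through exact controllability is the idea of \cite{GZ} and \cite{GSZ}. The equivalent norm comes from a weighted Gramian of the kind used for rapid stabilization in \cite{K,U}. The new step is an energy inequality for the adjoint state, which can hold with a nonzero optimal state only for a limited time.

Section~\ref{ode} explains the mechanism and two obstructions for ordinary differential equations. Section~\ref{hilbert} contains the general results. Applications and counterexamples with partial differential equations follow in Section~\ref{examples}, and Section~\ref{conclusion} concludes the paper.

\section{Optimal control problems with ordinary differential equations}\label{ode}

Consider $x'=Ax+Bu$ in $\mathbb R^n$ with the running cost (\ref{cost}) on $(0,T)$, and let $A$ be skew-symmetric. While $x\ne0$, the adjoint state solves $-p'=A^\top p+\gamma x/\|x\|$. Therefore
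\[
\frac{d}{dt}\|p\|^2=-2\gamma\,\frac{\ip{x}{p}}{\|x\|}.
\]
The product $\ip{x}{p}$ dominates the remaining cost. Away from the final time, that cost is at least $\beta\|x\|/\|B\|$, because only the control can reduce $\|x\|$. So $\|p\|^2$ decreases at a fixed rate until the state vanishes, while controllability bounds $\|p(0)\|$ independently of $T$. Section~\ref{hilbert} turns this outline into a proof. First we show what can go wrong for other matrices.

\begin{example}[The norm matters]\label{exnorm}
The system
\[
x_1'=-x_1+x_2+u,\qquad x_2'=-x_2-u,\qquad x(0)=(1,0)
\]
satisfies the Kalman condition. We use the Euclidean norm. The control $u=0$ has the cost $\gamma(1-e^{-T})$. Since $(x_1+x_2)'=-x_1$, a trajectory with $x(\sigma)=0$ satisfies $\int_0^\sigma x_1\,dt=1$ and costs at least $\gamma$. Hence the optimal state never vanishes, whatever $\beta\ge0$, $\gamma>0$ and $T$ are.
\end{example}

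\begin{example}[The ratio $\gamma/\beta$ matters]\label{exratio}
Let $x'=-x+u$, $x(0)=1$ and $0<\gamma\le\beta$. If $x(\sigma)=0$, then $\int_0^\sigma(x-u)\,dt=1$, so the cost is at least $\gamma$. Again $u=0$ is cheaper.
\end{example}

\section{General results in Hilbert spaces}\label{hilbert}

Let $X\neq\{0\}$ and $U$ be separable real Hilbert spaces. Complex spaces are included by taking the real part of the inner product. Let $A$ generate a strongly continuous semigroup $S$ on $X$, and let $B$ be an admissible control operator with adjoint $B^*:D(A^*)\to U$, see \cite{TW}. For $u\in L^2(0,T;U)$ the system
\begin{equation}\label{sys}
x'=Ax+Bu,\qquad x(0)=x_0
\end{equation}
has a unique solution $x\in C([0,T];X)$, which depends continuously on $u$. We call the system \emph{reversible} if $S$ is a group, and \emph{conservative} if $A$ is skew-adjoint. If $B$ is bounded from $U$ to $X$, we write $b=\|B\|$.

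The turnpike is normalized to zero. If a desired state $x_d$ is held by a constant control $u_d$, all results on (\ref{sys}) apply to $x-x_d$ and $u-u_d$.

\subsection{Exact controllability and adapted norms}

The system is \emph{exactly controllable} in time $\tau>0$ if every state can be reached from $0$ at time $\tau$. By the open mapping theorem there is then $C_0\ge1$ such that for every $z\in X$:
\begin{itemize}
\item[(E1)] some control $v$ with $\|v\|_{L^2(0,\tau;U)}\le C_0\|z\|$, depending linearly on $z$, steers $0$ to $z$;
\item[(E2)] some control $v$ with $\|v\|_{L^2(0,\tau;U)}\le C_0\|z\|$ steers $z$ to $0$, with a state bounded by $C_0\|z\|$.
\end{itemize}
We extend these controls by zero. For $\omega,\kappa\ge0$ consider the condition
\begin{equation}\label{N}
2\ip{A^*z}{z}+2\omega\|z\|^2+\kappa\|B^*z\|^2\ge0\qquad\text{for all }z\in D(A^*).
\end{equation}
The norm of $X$ is called \emph{$\kappa$-adapted} if (\ref{N}) holds with $\omega=0$. For a conservative system the given norm is $0$-adapted.

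For a group, (\ref{N}) with $\kappa=0$ is equivalent to
\begin{equation}\label{back}
\|S(-t)\|\le e^{\omega t}\qquad(t\ge0),
\end{equation}
as one sees by differentiating $e^{2\omega t}\|S(t)^*z\|^2$. In particular, a reversible system with bounded $B$ and a $\kappa$-adapted norm satisfies (\ref{back}) with $\omega=\kappa b^2/2$.

\begin{lemma}\label{renorm}
If (\ref{sys}) is exactly controllable, then $X$ has an equivalent Hilbert norm that is $1$-adapted.
\end{lemma}

\begin{proof}
Let $\lambda>0$ exceed the growth bound of $S$. Define a self-adjoint operator $Q$ by
\[
\ip{Qz}{z}=\int_0^\infty e^{-2\lambda s}\|B^*S(s)^*z\|^2\,ds,\qquad z\in D(A^*).
\]
It is bounded by admissibility. It is coercive because (E1) gives $\|z\|^2\le C_0^2\int_0^\tau\|B^*S(s)^*z\|^2ds$. We have
\[
\ip{QS(t)^*z}{S(t)^*z}=e^{2\lambda t}\int_t^\infty e^{-2\lambda s}\|B^*S(s)^*z\|^2\,ds.
\]
Differentiation at $t=0$ yields
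\begin{equation}\label{lyap}
2\ip{A^*z}{Qz}+\|B^*z\|^2=2\lambda\ip{Qz}{z}\ge0.
\end{equation}
For the inner product $\ip{Q^{-1}\cdot}{\cdot}$, the adjoints of $A$ and $B$ are $QA^*Q^{-1}$ and $B^*Q^{-1}$, with domain $QD(A^*)$. So (\ref{lyap}) is condition (\ref{N}) for this inner product at the vector $Qz$, with $\omega=0$ and $\kappa=1$.
\end{proof}

After a change of norm, $C_0$ and $b$ refer to the new norm.

\subsection{An optimal control problem with a tracking measure}

Let $\beta\ge0$ and let $\mu$ be a locally finite nonnegative Borel measure on $[0,\infty)$. We consider
\[
{\bf P}(T,\beta,\mu)\quad
\left\{
\begin{array}{l}
\displaystyle\min_{u\in L^2(0,T;U)}\ \int_0^T\Big(\tfrac12\|u\|^2+\beta\|u\|\Big)dt+\int_{[0,T]}\|x\|\,d\mu\\[2ex]
\text{subject to (\ref{sys}).}
\end{array}\right.
\]
The objective is continuous, coercive and strictly convex, so there is a unique optimal pair $(u,x)$.

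We will often use the following \emph{persistence} property. If $x(\sigma)=0$, then $u=0$ and $x=0$ on $(\sigma,T]$, since this continuation costs nothing. The extension by zero is then optimal for every larger horizon, since the optimal value is nondecreasing in $T$.

We say that the \emph{finite-time turnpike property} holds if for each $x_0$ there is $t_*$ such that $x=0$ on $[t_*,T]$ for all sufficiently large $T$.

Let $L:L^2(0,T;U)\to L^2([0,T],\mu;X)$ map a control to the state with initial value $0$. The sum and chain rules for continuous convex functions give measurable $\eta$ and $\xi$ with
\begin{equation}\label{opt}
u+\beta\eta+L^*\xi=0.
\end{equation}
Here $\|\eta\|\le1$ and $\ip{\eta}{u}=\|u\|$ almost everywhere, while $\|\xi\|\le1$ and $\ip{\xi}{x}=\|x\|$ $\mu$-almost everywhere. Define
\begin{gather*}
p(t)=\int_{[t,T]}S(s-t)^*\xi(s)\,d\mu(s),\qquad p^+(t)=p(t)-\mu(\{t\})\xi(t),\\
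r(t)=\|x(t)\|,\qquad W(t)=\int_{(t,T]}r\,d\mu+\int_t^T\big(\|u\|^2+\beta\|u\|\big)ds.
\end{gather*}
A solution of $y'=Ay+Bv$ on $[a,T]$ equals $S(\cdot-a)y(a)+L(1_{(a,T)}v)$. Hence (\ref{opt}) implies
\begin{equation}\label{dual}
\ip{y(a)}{p(a)}=\int_{[a,T]}\ip{y}{\xi}\,d\mu+\int_a^T\ip{v}{u+\beta\eta}\,dt.
\end{equation}
The choice $(v,y)=(u,x)$ gives
\begin{equation}\label{xp}
\ip{x(t)}{p^+(t)}=W(t).
\end{equation}

\begin{lemma}\label{bounds}
Let (\ref{sys}) be exactly controllable in time $\tau$, and put
\begin{equation}\label{R}
m=\beta\sqrt\tau+\mu([0,\tau)),\qquad R=C_0\|x_0\|+2m.
\end{equation}
Then $\|u\|_{L^2}+m\le R$ and $\|p(0)\|\le C_0R$. Moreover, for $a\in[0,T]$,
\begin{equation}\label{pa}
\|p(a)\|\le C_0\big(\mu([a,a+\tau))+\beta\sqrt\tau+\|u\|_{L^2(a,T;U)}\big).
\end{equation}
\end{lemma}

\begin{proof}
The control (E2) for $x_0$ costs at most
\[
\tfrac12C_0^2\|x_0\|^2+C_0m\|x_0\|\le\tfrac12(C_0\|x_0\|+m)^2.
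\]
Thus $\|u\|_{L^2}\le C_0\|x_0\|+m$. To get (\ref{pa}), insert into (\ref{dual}) the solution (E2) that starts from $z=p(a)$ at time $a$. The case $a=0$ gives the bound for $p(0)$.
\end{proof}

The next lemma is the main tool.

\begin{lemma}\label{energy}
Assume (\ref{N}). If $0\le a\le t\le T$ and $x(t)\ne0$, then
\begin{multline}\label{key}
\|p^+(t)\|^2+\sum_{a\le s\le t}\mu(\{s\})^2+2\int_{[a,t]}\frac{W}{r}\,d\mu\\
\le\|p(a)\|^2+\int_a^t\Big(2\omega\|p\|^2+\kappa(\|u\|+\beta)^2\Big)ds.
\end{multline}
\end{lemma}

\begin{proof}
For large $n$ let $\xi_n,p_n,p_n^+$ be the images of $\xi,p,p^+$ under $n(n-A^*)^{-1}$. These are bounded functions with values in $D(A^*)$. By Fubini's theorem,
\[
p_n(s)=\int_s^TA^*p_n\,ds'+\int_{[s,T]}\xi_n\,d\mu,\qquad L^*\xi_n=B^*p_n.
\]
The product rule for functions of bounded variation gives
\[
\|p_n(a)\|^2-\|p_n^+(t)\|^2=2\int_a^t\ip{A^*p_n}{p_n}\,ds+\int_{[a,t]}\ip{\xi_n}{p_n+p_n^+}\,d\mu.
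\]
We estimate the first integral by (\ref{N}) and let $n\to\infty$. The functions $\xi_n,p_n,p_n^+$ converge pointwise and boundedly in $X$. Consequently $B^*p_n=L^*\xi_n\to-(u+\beta\eta)$ in $L^2(0,T;U)$. It follows that
\[
\|p^+(t)\|^2+\int_{[a,t]}\ip{\xi}{p+p^+}\,d\mu
\]
is at most the right-hand side of (\ref{key}).

By persistence, $r>0$ on $[0,t]$, so $\xi=x/r$ there $\mu$-almost everywhere. Now (\ref{xp}) gives $\ip{\xi}{p+p^+}(s)=\mu(\{s\})+2W(s)/r(s)$, and (\ref{key}) follows.
\end{proof}

The term $\beta\|u\|$ keeps the quotient $W/r$ away from zero.

\begin{lemma}\label{lower}
Let $S$ be a group satisfying (\ref{back}), let $B$ be bounded, and let $\beta,\gamma>0$. Put $h=\beta/(\gamma b)$. If $t+h\le T$ and $d\mu=\gamma\,ds$ on $[t,t+h]$, then
\[
W(t)\ge e^{-\omega h}\,\frac{\beta}{b}\,r(t).
\]
\end{lemma}

\begin{proof}
For $s\in[t,t+h]$ we have $x(t)=S(t-s)x(s)-\int_t^sS(t-s')Bu(s')\,ds'$. Hence
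\[
e^{-\omega h}r(t)\le r(s)+b\int_t^T\|u\|\,ds'.
\]
Multiply by $\gamma$, integrate over $s\in[t,t+h]$, and use $\gamma hb=\beta$.
\end{proof}

\subsection{An optimal control problem with time-independent cost}

We now take $d\mu=\gamma\,dt$, so that the running cost is (\ref{cost}) on the whole interval $(0,T)$. Our main result is the following.

\begin{theorem}\label{main}
Let (\ref{sys}) be reversible and exactly controllable in time $\tau$. Let $B$ be bounded and let the norm be $\kappa$-adapted. Let $\beta,\gamma>0$ satisfy $\gamma\ge4\kappa b\beta$. For $x_0\in X$ put
\[
t_*=\frac{b\,(C_0^2+2\kappa)}{\beta\gamma}\Big(C_0\|x_0\|+2\beta\sqrt\tau+2\gamma\tau\Big)^2.
\]
Then for every $T\ge t_*+\beta/(\gamma b)$ the solution of ${\bf P}(T,\beta,\gamma\,dt)$ satisfies
\[
x=0\quad\text{and}\quad u=0\qquad\text{on }[t_*,T].
\]
For conservative systems this holds in the given norm, with $\kappa=0$, for all $\beta,\gamma>0$.
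\end{theorem}

\begin{proof}
Suppose that $x(t_*)\ne0$. Inequality (\ref{back}) holds with the exponent $\kappa b^2/2$, and $h=\beta/(\gamma b)$ satisfies $\kappa b^2h/2\le1/8$. By Lemma~\ref{lower}, $W/r\ge7\beta/(8b)$ on $[0,t_*]$. Lemma~\ref{energy} with $\omega=0$ and Lemma~\ref{bounds} give
\[
\frac74\,\frac{\beta\gamma}{b}\,t_*\le C_0^2R^2+2\kappa R^2+2\kappa\beta^2t_*
\le\frac{\beta\gamma}{b}\,t_*+\frac12\,\frac{\beta\gamma}{b}\,t_*.
\]
The last step uses the definition of $t_*$ and $\gamma\ge4\kappa b\beta$. Since $t_*>0$, this is a contradiction. So $x(t_*)=0$, and persistence completes the proof.
\end{proof}

In Example~\ref{exratio} the norm is $2$-adapted. Thus for $\kappa>0$ a lower bound on $\gamma/\beta$ is needed in general.

\begin{corollary}\label{iff}
Let (\ref{sys}) be reversible with bounded $B$. The following are equivalent.
\begin{itemize}
\item[(i)] The system is exactly controllable in some time.
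\item[(ii)] For some equivalent Hilbert norm and some $\beta,\gamma>0$, the problems ${\bf P}(T,\beta,\gamma\,dt)$ have the finite-time turnpike property.
\end{itemize}
If the system is conservative, both are equivalent to the finite-time turnpike property in the given norm for all $\beta,\gamma>0$.
\end{corollary}

\begin{proof}
In view of Lemma~\ref{renorm} and Theorem~\ref{main}, we only have to show that (ii) implies (i). Let $F_n$ be the set of states that can be steered to $0$ in time $n$ by a control of $L^2$-norm at most $n$. These sets are convex and symmetric. They are closed by weak compactness of balls, and by (ii) they cover $X$. By Baire's theorem, some $F_n$ contains a ball around $0$. So every element of $S(n)X=X$ can be reached from $0$ in time $n$.
\end{proof}

For large initial states the bound $t_*$ can be improved to the correct order.

\begin{corollary}\label{order}
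Let (\ref{sys}) be conservative and exactly controllable with bounded $B$, and fix $\beta,\gamma>0$. Let $\sigma(x_0)$ be the first zero of the optimal state of ${\bf P}(T,\beta,\gamma\,dt)$ for large $T$. There are $c,C>0$ such that
\[
c\|x_0\|^{1/2}\le\sigma(x_0)\le C\|x_0\|^{1/2}\qquad\text{whenever }\|x_0\|\ge1.
\]
\end{corollary}

\begin{proof}
Let $\|z\|\ge1$ and $n=\lceil\|z\|^{1/2}\rceil$. For $j=0,\dots,n-1$, apply on $[j\tau,(j+1)\tau]$ the control (E2) for $S(j\tau)z/n$. This steers $z$ to $0$ with a state bounded by $C_0\|z\|$. The cost is at most
\[
\frac{C_0^2\|z\|^2}{2n}+C_0\beta\sqrt\tau\,\|z\|+C_0\gamma n\tau\|z\|\le K\|z\|^{3/2},
\]
where $K$ does not depend on $z$.

Let $E(t)$ be the cost of the optimal pair on $[t,T]$. While $r\ge1$, optimality gives $E\le Kr^{3/2}$, and so $-E'\ge\gamma r\ge\gamma(E/K)^{2/3}$. Therefore $r$ reaches the value $1$ by the time $3K\|x_0\|^{1/2}/\gamma$. Theorem~\ref{main}, applied from that moment, gives the upper bound.

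Write $\sigma=\sigma(x_0)$. Since $u=0$ after $\sigma$, (\ref{pa}) gives $\|p(\sigma)\|\le C_0m$. As $S$ is unitary, $\|p\|\le C_0m+\gamma\sigma$ on $[0,\sigma]$. For bounded $B$ we have $L^*\xi=B^*p$, so $\|u\|\le\|u+\beta\eta\|\le b\|p\|$. Thus
\[
\|x_0\|\le b\int_0^\sigma\|u\|\,dt\le b^2\sigma(C_0m+\gamma\sigma),
\]
which gives the lower bound.
\end{proof}

\subsection{An optimal control problem with delayed $L^1$-norm tracking term}

As in Theorem~4 of \cite{GSZ}, we now let the tracking start at a time $t_0$ in which the system is controllable. The weight is constant, and the norm need not be adapted.

\begin{theorem}\label{delay}
Let $S$ be a group satisfying (\ref{back}), let $B$ be bounded, and let (\ref{sys}) be exactly controllable in time $\tau\le t_0$. Let $\beta>0$ and put
\[
K=\frac{4bC_0^2}{\beta}\big(C_0\|x_0\|+2\beta\sqrt\tau\big)^2.
\]
Let $\gamma>0$ satisfy $\gamma\ge\omega\max\{2K,\beta/b\}$, and let $T\ge t_0+(K+\beta/b)/\gamma$. Then the optimal state of ${\bf P}(T,\beta,\gamma1_{[t_0,\infty)}dt)$ vanishes on $[t_0+K/\gamma,\,T]$.
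\end{theorem}

\begin{proof}
Here $m=\beta\sqrt\tau$, so $K=4bC_0^2R^2/\beta$. Insert into (\ref{dual}) the solution (E1) that starts from $0$ at time $t_0-\tau$ and reaches $z$ at time $t_0$. This gives $\ip{z}{p(t_0)}=-\int_{t_0-\tau}^{t_0}\ip{v}{u+\beta\eta}\,dt$. By Lemma~\ref{bounds}, $\|p(t_0)\|\le C_0R$.

Suppose that $x(t_1)\ne0$ for $t_1=t_0+K/\gamma$. On $[t_0,t_1]$ put
\[
F(t)=\|p(t)\|^2+2\gamma\int_{t_0}^t\frac Wr\,ds.
\]
Lemma~\ref{energy} with $\kappa=0$ gives $F(t)\le C_0^2R^2+2\omega\int_{t_0}^tF\,ds$. Since $2\omega K/\gamma\le1$, Gronwall's inequality yields $F(t_1)\le eC_0^2R^2$.

On the other hand, Lemma~\ref{lower} applies with $\omega h\le1$. It gives $F(t_1)\ge2K\beta/(eb)=8C_0^2R^2/e$. This is a contradiction, because $e^2<8$.
\end{proof}

\begin{remark}
The order $1/\gamma$ is sharp. Let $x'=u$ and $x_0>0$, and define $\delta>0$ by $\gamma\delta t_0+\gamma\delta^2/2=x_0$. Let $p$ equal $\beta+\gamma\delta$ on $[0,t_0]$, then decrease with slope $-\gamma$ to $0$, and then stay at $0$. For large $T$, the control $u=-(p-\beta)_+$ satisfies (\ref{opt}) with $\eta=-\min\{1,p/\beta\}$ and $\xi=1_{\{p>0\}}$. By convexity it is optimal. Its state arrives at the time $t_0+\delta$, and $\delta\sim x_0/(\gamma t_0)$ as $\gamma\to\infty$.
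\end{remark}

\subsection{Optimal control problems with sampled and max-norm tracking terms}

Lemma~\ref{lower} is not available for boundary control. The sum over the atoms in (\ref{key}) can take its place, and then we need neither $\beta>0$ nor reversibility. For $h>0$ and $N\in\mathbb N$ we also consider
\[
{\bf M}(N,\gamma)\quad
\left\{
\begin{array}{l}
\displaystyle\min_{u\in L^2(0,Nh;U)}\ \tfrac12\|u\|_{L^2}^2+\gamma\sum_{k=1}^N\ \max_{t\in[(k-1)h,\,kh]}\|x(t)\|\\[2ex]
\text{subject to (\ref{sys}).}
\end{array}\right.
\]
Both $\gamma$ and $h$ may be arbitrarily small. In particular, $h$ may be below the controllability time.

\begin{theorem}\label{boundary}
Let $B$ be admissible, let (\ref{sys}) be exactly controllable in time $\tau$, and let the norm be $\kappa$-adapted.
\begin{itemize}
\item[(a)] Let $R$ be given by (\ref{R}) with $\beta=0$. If
\[
\sum_{s\le t_*}\mu(\{s\})^2>(C_0^2+\kappa)R^2
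\]
and $T\ge t_*$, then the optimal state of ${\bf P}(T,0,\mu)$ vanishes on $[t_*,T]$. So the finite-time turnpike property holds whenever $\sum_s\mu(\{s\})^2=\infty$.
\item[(b)] Let $\gamma,h>0$, and let the integers $N\ge n$ satisfy
\[
n\gamma^2>(C_0^2+\kappa)\big(C_0\|x_0\|+2\gamma\lceil\tau/h\rceil\big)^2.
\]
Then the optimal state of ${\bf M}(N,\gamma)$ vanishes on $[nh,Nh]$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\beta=0$ and $x(t)\ne0$, Lemmas~\ref{bounds} and \ref{energy} give
\begin{equation}\label{budget}
\sum_{s\le t}\mu(\{s\})^2+2\int_{[0,t]}\frac Wr\,d\mu\le(C_0^2+\kappa)R^2.
\end{equation}
This proves (a).

For (b), let $\nu=(\nu_1,\dots,\nu_N)$, where $\nu_k$ is a probability measure on $[(k-1)h,kh]$. With $x_v$ denoting the state for the control $v$, put
\[
G(v,\nu)=\tfrac12\|v\|_{L^2}^2+\gamma\sum_k\int\|x_v\|\,d\nu_k.
\]
The objective of ${\bf M}(N,\gamma)$ is $\max_\nu G(v,\nu)$, and it has a unique minimizer $u$. The function $G$ is convex and continuous in $v$. It is affine and weak-$*$ continuous in $\nu$, which ranges over a compact convex set. By the minimax theorem \cite{S}, there is $\nu$ with
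\[
\inf_vG(v,\nu)=\max_{\nu'}G(u,\nu').
\]
Both sides must then equal $G(u,\nu)$. Hence $u$ solves ${\bf P}(Nh,0,\mu)$ for $\mu=\gamma\sum_k\nu_k$, and on the support of $\nu_k$ the function $r$ equals its maximum over the $k$-th interval.

Suppose that $x(nh)\ne0$. Since $W(s)\ge\int_{(s,nh]}r\,d\mu$, the left-hand side of (\ref{budget}) at $t=nh$ is at least
\[
\iint_{[0,nh]^2}\frac{r(\max\{s,s'\})}{r(\min\{s,s'\})}\,d\mu(s)\,d\mu(s').
\]
We have $\mu\otimes\mu\ge\gamma^2\sum_{k\le n}\nu_k\otimes\nu_k$, and the integrand equals $1$ on the support of each of these products. So the integral is at least $n\gamma^2$. As $\mu([0,\tau))\le\gamma\lceil\tau/h\rceil$, this contradicts (\ref{budget}).
\end{proof}

\subsection{An optimal control problem for semilinear systems}

Let $f:X\to X$ be continuously differentiable, with $f'$ Lipschitz on bounded sets, $f(0)=0$ and $f'(0)=0$. We consider
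\[
{\bf N}(T)\quad
\left\{
\begin{array}{l}
\displaystyle\min_u\ \int_0^T\Big(\tfrac12\|u\|^2+\beta\|u\|+\gamma\|x\|\Big)dt\\[2ex]
\text{subject to }x'=Ax+f(x)+Bu,\quad x(0)=x_0.
\end{array}\right.
\]
A control $u\in L^2(0,T;U)$ is feasible if its mild solution exists on $[0,T]$. The problem need not be convex.

\begin{theorem}\label{semi}
Let the linear system (\ref{sys}) be conservative and exactly controllable with bounded $B$, and let $\beta,\gamma>0$. There is a constant $K$, independent of $x_0$ and $T$, with the following property. If $(u,x)$ is optimal for ${\bf N}(T)$ with cost at most $M$, and $T\ge K(1+M)$, then $x=0$ and $u=0$ on $[K(1+M),T]$.
\end{theorem}

\begin{proof}
Choose $\Lambda$ such that $\|f'(z)\|\le\Lambda\|z\|$ and $\|f(z)\|\le\Lambda\|z\|^2$ for $\|z\|\le1$. In Steps 1--3 we assume that $\varepsilon=\|x_0\|$ is small. The smallness threshold and the constants $C$ depend only on the system and on $\beta,\gamma$. We again write $r=\|x\|$.

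\emph{Step 1: the optimal pair is small.} Let $w\in C([0,\tau];X)$ with $\|w\|_\infty\le2C_0\varepsilon$. Let $v$ be the sum of the control (E2) for $x_0$ and the control (E1) for $-\int_0^\tau S(\tau-s)f(w(s))\,ds$. The solution $y=\Gamma w$ of
\[
y'=Ay+f(w)+Bv,\qquad y(0)=x_0
\]
vanishes at $\tau$ and satisfies $\|y\|_\infty\le C_0\varepsilon+C\varepsilon^2$. The map $\Gamma$ has Lipschitz constant at most $C\varepsilon$. Its fixed point is a trajectory of the semilinear system that reaches $0$ with cost at most $C\varepsilon$. By optimality,
\begin{equation}\label{small}
\int_0^T\big(\|u\|^2+\|u\|+r\big)dt\le C\varepsilon.
\end{equation}
As long as $r\le1$, Duhamel's formula gives $r(t)\le\varepsilon+\int_0^t(b\|u\|+\Lambda r)\,ds\le C\varepsilon$. By continuity, $r\le C\varepsilon<1$ on $[0,T]$.

\emph{Step 2: the adjoint state is bounded.} By the implicit function theorem, the feasible controls form an open set on which the control-to-state map is continuously differentiable. The objective is convex in $(u,x)$ and Lipschitz in $x$. Hence $u$ also minimizes the convex functional obtained by linearizing that map at $u$: the two functionals have the same one-sided directional derivatives at $u$. As in (\ref{opt}), we get subgradients $\eta,\xi$ and a continuous adjoint state $p$ with
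\[
u+\beta\eta+B^*p=0,\qquad p(t)=\int_t^TS(s-t)^*\zeta(s)\,ds,\qquad\zeta=\gamma\xi+f'(x)^*p.
\]
By Fubini's theorem, every mild solution of $y'=Ay+Bv+g$ on $[a,T]$ satisfies
\begin{equation}\label{dual2}
\ip{y(a)}{p(a)}=\int_a^T\big(\ip{y}{\zeta}+\ip{v}{u+\beta\eta}-\ip{g}{p}\big)dt.
\end{equation}
Put $P=\max_{[0,T]}\|p\|$. Inserting the solutions (E2) with $g=0$, we find
\[
P\le C_0\Big(\gamma\tau+\beta\sqrt\tau+\|u\|_{L^2}+\Lambda P\int_0^Tr\,dt\Big).
\]
By (\ref{small}) the last term can be absorbed, so $P\le C$.

\emph{Step 3: arrival for small data.} We have
\[
|\ip{f'(x)x-f(x)}{p}|\le2\Lambda Pr^2\le\gamma r/2.
\]
So (\ref{dual2}) with $(y,v,g)=(x,u,f(x))$ gives
\[
\ip{x(t)}{p(t)}\ge\int_t^T\Big(\frac\gamma2\,r+\beta\|u\|\Big)ds.
\]
For $t\le s\le t+1\le T$ we have $r(t)\le r(s)+\int_t^T(b\|u\|+\Lambda r)\,ds'$. Integration over $s$ yields $r(t)\le C\ip{x(t)}{p(t)}$. Thus $\ip{\xi}{p}\ge1/C$ at almost every $t\le T-1$ with $x(t)\ne0$.

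Since $S$ is unitary, $\frac{d}{dt}\|p\|^2=-2\ip{\zeta}{p}$. If $x$ has no zero on $[0,t_1]$ and $t_1\le T-1$, it follows that
\[
\frac{2\gamma t_1}{C}\le2\gamma\int_0^{t_1}\ip{\xi}{p}\,dt\le P^2+2\Lambda P^2\int_0^Tr\,dt\le C.
\]
After a zero of $x$, an optimal pair vanishes identically. So there are $\varepsilon_0,K_0>0$ such that $\|x_0\|\le\varepsilon_0$ and $T\ge K_0$ imply $x=0$ and $u=0$ on $[K_0,T]$.

\emph{Step 4: arbitrary data.} Put $K=\max\{K_0,1/(\gamma\varepsilon_0)\}$. Since $\gamma\int_0^Tr\,dt\le M$, there is $t'\le M/(\gamma\varepsilon_0)$ with $r(t')\le\varepsilon_0$. The restriction of $(u,x)$ to $[t',T]$ is optimal for the initial state $x(t')$, and Step~3 applies to it.
\end{proof}

\section{Examples}\label{examples}

We first apply the results to wave equations. Two further examples show that $\beta>0$ and the boundedness of $B$ are needed in Theorems~\ref{main} and \ref{delay}.

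\begin{example}[Linear and cubic waves]
Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain. Let $\mathcal O\subset\Omega$ be an open set that satisfies the geometric control condition: every generalized geodesic of some fixed length meets $\mathcal O$. For $\alpha\in\{0,1\}$ consider
\[
y_{tt}-\Delta y+\alpha y^3=1_{\mathcal O}u,\qquad y|_{\partial\Omega}=0,
\]
in $X=H_0^1(\Omega)\times L^2(\Omega)$. Let $\beta,\gamma>0$ be arbitrary, and take the objective
\[
\int_0^T\Big(\tfrac12\|u\|_{L^2(\mathcal O)}^2+\beta\|u\|_{L^2(\mathcal O)}+\gamma\big(\|\nabla y\|_{L^2}^2+\|y_t\|_{L^2}^2\big)^{1/2}\Big)dt.
\]
For $\alpha=0$ the system is conservative with $b=1$, and it is exactly controllable \cite{BLR}. Theorems~\ref{main} and \ref{delay} and Corollary~\ref{order} apply.

For $\alpha=1$, the map $f(y,w)=(0,-y^3)$ satisfies the assumptions of Theorem~\ref{semi}, because $H_0^1\subset L^6$. Solutions are global by the energy estimate. Optimal pairs exist by the direct method: along a minimizing sequence the energy is bounded, so a subsequence of the functions $y$ converges in $C([0,T];L^4)$, and one can pass to the limit in $y^3$.

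By \cite[Theorem~1.3]{JL}, every state in $X$ can be steered to $0$ in finite time by a control that is supported in $\mathcal O$ and bounded in time with values in $L^2$. So for each initial state the optimal cost is bounded independently of $T$. By Theorem~\ref{semi}, for large $T$ every optimal trajectory is exactly at rest after a time that does not depend on $T$.
\end{example}

\begin{example}[The term $\beta\|u\|$ is needed]\label{extransport}
Let $X=U=L^2(\mathbb R/\mathbb Z)$, and let $\chi$ be the periodic indicator function of $(0,\frac12)$. Consider
\[
x_t+x_s=\chi(s)u,\qquad x_0\equiv1.
\]
This system is conservative and exactly controllable in time $1$, and $B$ is bounded. Let $\beta=0$ and $d\mu=w\,dt$ with any locally bounded $w\ge0$. \emph{Then the optimal state never vanishes, for any $T$.}

Suppose that it has a first zero $\sigma>0$. By persistence we may assume $T\ge\sigma+1$. Put $z(t,a)=x(t,a+t)$ and $q(t,a)=p(t,a+t)$. Then $\|q_t\|\le w$. Since $u=-\chi p$, we have
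\begin{equation}\label{char}
z_t=-\chi(a+t)\,q,\qquad q_t=-\frac{w}{r}\,z\qquad(t<\sigma),
\end{equation}
and $\chi(a+t)q=0$ for $t>\sigma$.

Let $I=(-\sigma-h,-\sigma)$ with $0<h<1/8$. For $a\in I$ and $t\in(\sigma+h,\sigma+\frac12)$ we have $\chi(a+t)=1$. By continuity in time, $q(\sigma+h)=0$ on $I$. Therefore $\|q(\sigma)\|_{L^2(I)}\le Ch$.

Put $t_1=\max\{0,\sigma-\frac14\}$. For $a\in I$ and $t\in[t_1,\sigma]$ we have $\chi(a+t)=0$. So on this set $z=0$ and $q$ is constant in time. On $[0,t_1]$ the coefficients in (\ref{char}) are bounded. Gronwall's inequality in $L^2(I)$, applied backwards from $t_1$, gives
\[
h^{1/2}=\|x_0\|_{L^2(I)}\le C'h
\]
with $C'$ independent of $h$. This is false for small $h$.
\end{example}

\begin{example}[Boundary control of a string]\label{exstring}
Consider
\[
y_{tt}=y_{ss}\quad(0<s<1),\qquad y(t,0)=0,\qquad y_s(t,1)=u(t),
\]
with $\|x\|^2=\frac12\int_0^1(y_s^2+y_t^2)\,ds$. By d'Alembert's formula, $y=\phi(t+s)-\phi(t-s)$. With $z(t)=\phi'(t+1)$ we get
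\[
u(t)=z(t)+z(t-2),\qquad\|x(t)\|^2=\int_{t-2}^tz^2.
\]
We identify $x(t)$ with $z|_{(t-2,t)}$, so that $x_0$ is an arbitrary element of $L^2(-2,0)$. The system is conservative and exactly controllable in time $2$. Hence Theorem~\ref{boundary} applies in the energy norm.

In contrast, \emph{for every locally finite $\mu$ without atoms there is an initial state whose optimal state never vanishes, for any $\beta\ge0$ and any $T$.} In particular, for unbounded $B$ the weight $1/(t-t_0)$ in Theorem~4 of \cite{GSZ} cannot in general be replaced by a locally integrable one.

We first derive a necessary condition for arrival. Suppose that the optimal state has a first zero $\sigma>0$. We may assume $T\ge\sigma+4$, and we have $z=0$ on $(\sigma-2,T)$. Test (\ref{opt}) with $v=\delta+\delta(\cdot-2)$, where $\delta\in L^2(0,T-2)$ is extended by zero. This gives
\begin{equation}\label{EL}
\int\big[z(t-2)+2z(t)+z(t+2)+e(t)\big]\delta(t)\,dt+\int\ip{\xi(s)}{\delta|_{(s-2,s)}}\,d\mu(s)=0.
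\end{equation}
Here $e(t)=\beta(\eta(t)+\eta(t+2))$ is bounded, and $\xi(s)=z|_{(s-2,s)}/r(s)$ for $\mu$-almost all $s<\sigma$.

Call a point $c$ \emph{good} if there is $C$ such that, for all small $h$, the restriction $z|_{(c,c+h)}$ is the sum of a function bounded by $C$ and a function of $L^2$-norm at most $C\mu([\sigma,\sigma+h])$. Put $c_j=\sigma-2j$. The point $c_1$ is good, since $z=0$ to its right.

If $c_1\ge0$, take $\delta$ supported in $(c_1,c_1+h)$. Only $s\in[\sigma,\sigma+h]$ contribute to the last integral in (\ref{EL}). So $z(\cdot-2)+e$ has norm at most $\mu([\sigma,\sigma+h])$ in $L^2(c_1,c_1+h)$. Thus $c_2$ is good.

If $j\ge2$ and $c_j\ge0$, then (\ref{EL}) gives, almost everywhere on $(c_j,c_j+1)$,
\[
z(t-2)=-\Big(2+\int_{(t,t+2)}\frac{d\mu}{r}\Big)z(t)-z(t+2)-e(t).
\]
The coefficient is bounded, because $t+2\le\sigma-1$. So $c_{j+1}$ is good if $c_j$ and $c_{j-1}$ are. By induction, the point $c=c_n$ that lies in $[-2,0)$ is good. Hence for some $C$ and all small $h$,
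\begin{equation}\label{nec}
\big\|(|x_0|-C)_+\big\|_{L^2(c,c+h)}\le C\mu([\sigma,\sigma+h]).
\end{equation}

We now construct $x_0$ that violates (\ref{nec}) for every $\sigma$ and $C$. For $N\ge1$, divide $[0,N]$ into intervals $I=[jh_N,(j+1)h_N]$, where $h_N$ is a negative power of $2$. Put
\[
I^+=[(j-1)h_N,(j+1)h_N]\cap[0,\infty),\qquad a_{N,I}=N\big(\mu(I^+)+h_N\big).
\]
For fixed $N$, the sum $\sum_Ia_{N,I}$ stays bounded as $h_N\to0$. Also $\max_Ia_{N,I}\to0$, because $\mu$ has no atoms. So we can choose $h_N$ with $\sum_Ia_{N,I}^2\le2^{-N}$.

Let $\tilde I\subset[-2,0]$ be the translate of $I$ by an even integer. Choose $g_{N,I}$ of $L^2$-norm $a_{N,I}$ that equals a constant at least $2N$ on a subset of $\tilde I$ and vanishes elsewhere. Then
\[
x_0=\Big(\sum_{N,I}g_{N,I}^2\Big)^{1/2}\in L^2(-2,0).
\]
Given $\sigma$ and $C$, take $N\ge2C$ large. Choose $j$ with $(j-1)h_N<\sigma\le jh_N$, and put $h=(j+1)h_N-\sigma$. Then $h<2h_N$ is small, $[\sigma,\sigma+h]\subset I^+$ and $\tilde I\subset[c,c+h]$. The left-hand side of (\ref{nec}) is at least $a_{N,I}/2>C\mu(I^+)$. So (\ref{nec}) fails.
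\end{example}

\section{Conclusion}\label{conclusion}

For reversible systems with a bounded control operator, exact controllability is equivalent to the finite-time turnpike property for the time-independent cost (\ref{cost}), with a suitable Hilbert norm and suitable weights. For conservative systems one can take the given norm and arbitrary positive weights. In that case the result extends to the semilinear systems of Theorem~\ref{semi}, whenever the optimal cost stays bounded as the horizon grows.

For boundary control, locally integrable weights do not suffice in general. In an adapted norm, sampled and piecewise max-norm tracking terms do suffice, with any constant positive weight. We have not treated nodal profile controllability or systems that are only null controllable.

\end{document}
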